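# Counterfactual Identifiability under an Unknown Prior Requires Triangular Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We settle, for smooth bijective mechanisms, the question of how the monotonicity assumption behind counterfactual identification extends to multivariate outcomes. Scalar monotonicity is compatible with any data, and it identifies counterfactuals whatever the noise distribution. We classify the multivariate assumptions with these two properties. Suppose a class of mechanisms can smoothly fit every compactly supported perturbation of one density, and rules out no direction of individual effect. We prove that it identifies counterfactuals under an unknown prior if and only if all its members are increasing triangular maps in one fixed coordinate system. Hence, in three or more dimensions, no such class both identifies counterfactuals and treats the coordinates symmetrically. The proof rests on a rigidity theorem for groups of diffeomorphisms acting simply transitively on densities, which also characterises the Knothe–Rosenblatt rearrangement by axioms that mention no order.

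## 1 Introduction

A counterfactual query links the outcomes of one individual across different treatments. No experiment reveals this link, so it must come from an assumption about the causal mechanism (Pearl, 2009). For a scalar outcome, the usual assumption is that the mechanism increases with its noise. It places no restriction on the observed distributions. It also gives the same answer, quantile matching, for every noise distribution, which matters because the noise is never observed.

What should replace this assumption when the outcome is a vector or an image? Nasr-Esfahany et al. (2023) left the question open. Increasing triangular maps keep both properties of the scalar case, but they need a choice of coordinates and an order on them. De Sousa Ribeiro et al. (2025) proposed optimal transport (OT) maps in order to avoid that choice. Their mechanism is unique once the noise prior is fixed, but its counterfactuals change with the prior (De Lara and Ganassali, 2025; Braun et al., 2026). This leaves open whether another transport cost, another flow, or an entirely different construction could succeed.

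We show that none can. Under the smoothness and non-degeneracy conditions of Section 4.1, **every class of mechanisms that has both properties is triangular in some fixed coordinates** (Theorem 4.5). We assume nothing about how the class is specified. It need not be convex, closed, or defined by conditions on derivatives. The ordered coordinates are constructed from identifiability itself. As consequences, we obtain an impossibility theorem for order-free identification and an axiomatic characterisation of triangular transport.

## 2 Related Work

Monotonicity identifies scalar counterfactuals in Markovian models (Lu et al., 2020; Nasr-Esfahany et al., 2023), while bijectivity alone does not identify multivariate ones (Nasr-Esfahany and Kiciman, 2023). Triangular maps go back to Rosenblatt (1952) and Knothe (1957), and their uniqueness theory is developed by Bogachev et al. (2005). Their *sufficiency* for identification is well established (Xi and Bloem-Reddy, 2023; Javaloy et al., 2023; Chen and Du, 2025). Tan et al. (2026) relax monotonicity within a given triangular order. Backhoff et al. (2017) characterise triangular transport among couplings adapted to a given order. We prove *necessity*, with no order given.

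Closest to our work are Dance and Bloem-Reddy (2024), who model counterfactual maps as elements of a transformation group and thereby avoid specifying the noise law. We take the group viewpoint from them and from Xi and Bloem-Reddy (2023). De Lara and Ganassali (2025) compare three constructions: direct OT maps fail to compose, OT maps through a reference depend on that reference, and triangular maps have neither defect. Braun et al. (2026) trace the prior-independence of triangular counterfactuals to closure under composition; see also the survey of Baptista et al. (2026). These works examine particular classes. To our knowledge, no classification was known.

## 3 Preliminaries

### 3.1 Structural Causal Models

The outcome space $\mathcal X$ and noise space $\mathcal U$ are connected $d$-dimensional manifolds without boundary, for example $\mathbb R^d$ or $(0,1)^d$. Smooth means $C^\infty$. We identify densities with their measures and write $f_\sharp\nu$ for a push-forward.

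**Definition 3.1 (Mechanism Class).** A mechanism class is a set $\mathcal F$ of diffeomorphisms $\mathcal U\to\mathcal X$. A Markovian model in $\mathcal F$ is an assignment
$$X:=f_{\mathbf{PA}}(U),\qquad U\perp\!\!\!\perp\mathbf{PA},\qquad f_{\mathbf{pa}}\in\mathcal F\ \text{ for every parent value }\mathbf{pa},$$
where the prior $P_U$ is any law with a locally bounded density.

The data reveal the conditional laws $\nu_{\mathbf{pa}}=(f_{\mathbf{pa}})_\sharp P_U$. The counterfactual of an observation $(\mathbf{pa},x)$ under $\mathbf{pa}^*$ is $f_{\mathbf{pa}^*}(f_{\mathbf{pa}}^{-1}(x))$. The set of counterfactual maps allowed by the class is therefore
$$\mathcal C=\{f'\circ f^{-1}: f,f'\in\mathcal F\}.$$

### 3.2 Triangular Transport

Let $\mathcal T_d$ be the group of diffeomorphisms of $\mathbb R^d$ of the form
$$T(x)=\big(T_1(x_1),\,T_2(x_1,x_2),\dots,T_d(x_1,\dots,x_d)\big),\qquad \partial_kT_k>0 .$$
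If $T\in\mathcal T_d$ pushes $\nu$ to $\nu'$, it is the Knothe–Rosenblatt (KR) map between them. It matches the quantiles of $x_1$, then the conditional quantiles of $x_2$ given $x_1$, and so on.

## 4 Counterfactual Identifiability: A Classification

All proofs are in Appendix B.

### 4.1 Problem Statement

**Definition 4.1 (Counterfactual Identifiability).** The class $\mathcal F$ is *identifiable* if any two models in $\mathcal F$ with the same conditional laws give the same counterfactuals almost surely.

It suffices to consider two parent values. Thus identifiability says that, for all $g,g'\in\mathcal C$ and every locally bounded probability density $\sigma$,
$$g_\sharp\sigma=g'_\sharp\sigma\quad\Longrightarrow\quad g=g'\quad\sigma\text{-a.e.}\tag{1}$$

We next require the class to fit arbitrary data, and we demand this only for one choice of tails. Given a smooth positive probability density $\rho$, let $\mathcal P_\rho$ be the set of smooth positive probability densities that equal $\rho$ outside a compact set. This set is dense in total variation among all densities. A *smooth family* is a jointly smooth family $\nu_\theta\in\mathcal P_\rho$, indexed by an open subset of some $\mathbb R^k$, for which the compact set can be chosen locally uniformly in $\theta$.

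**Definition 4.2 (Universality).** The class $\mathcal F$ is *universal* if, for some $\rho$, every smooth family in $\mathcal P_\rho$ is the family of conditional laws of a model in $\mathcal F$ with $f_\theta(u)$ jointly smooth. The prior may depend on the family.

**Definition 4.3 (Unpinned Class).** A universal class is *unpinned* if, at every $x\in\mathcal X$, the vectors
$$\partial_\theta\big(f_\theta\circ f_0^{-1}\big)(x)\big|_{\theta=0}$$
span the tangent space. Here $(f_\theta)$ ranges over the models of Definition 4.2 with scalar $\theta$ and $\nu_0=\rho$.

*Remark.* If this condition fails, the class dictates that individuals with a certain outcome have zero first-order effect on a certain feature, however the data are perturbed. OT classes have no such restriction, since $x+\theta\nabla\phi(x)$ is an OT map for every smooth compactly supported $\phi$ and small $\theta$.

The following is essentially known, and shows that the three requirements are compatible.

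**Proposition 4.4 (Triangular Mechanisms).** The class $\mathcal T_d$ is identifiable, universal and unpinned.

### 4.2 Triangular Transport Is Necessary

**Theorem 4.5 (Classification of Identifiable Mechanisms).** Let $d\ge1$, and let $\mathcal F$ be universal and unpinned. Then $\mathcal F$ is identifiable if and only if there are diffeomorphisms $\Phi:\mathcal X\to\mathbb R^d$ and $\Psi:\mathcal U\to\mathbb R^d$ such that
$$\Phi\circ f\circ\Psi^{-1}\in\mathcal T_d\qquad\text{for every }f\in\mathcal F .$$
In that case, every model in $\mathcal F$ has the counterfactual maps
$$\Phi^{-1}\circ\mathrm{KR}\big(\Phi_\sharp\nu_{\mathbf{pa}},\,\Phi_\sharp\nu_{\mathbf{pa}^*}\big)\circ\Phi .$$

*Remark.* The map $\Phi$ depends on the class and not on the data. Adopting such a class amounts to assuming that the features $\Phi_1(X),\dots,\Phi_d(X)$ are generated one after another, each increasing in its own noise coordinate. The conclusion covers all models in the class, including those whose laws lie outside $\mathcal P_\rho$.

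The main step is the following statement about groups.

**Theorem 4.6 (Rigidity of Transport Groups).** Let $G$ be a group of diffeomorphisms of $\mathcal X$ that preserves $\mathcal P_\rho$. Assume:

- **(G1)** For each $\nu\in\mathcal P_\rho$, exactly one $g_\nu\in G$ pushes $\rho$ to $\nu$, and $g_{\nu_\theta}$ is jointly smooth for every smooth family.
- **(G2)** The velocities $\partial_\theta g_{\nu_\theta}|_{\theta=0}$ of smooth one-parameter families with $\nu_0=\rho$ span every tangent space.
- **(G3)** If $g\in G$ preserves a bounded, compactly supported probability density $\sigma$, then $g=\mathrm{id}$ $\sigma$-a.e.

Then there is a diffeomorphism $\Phi:\mathcal X\to\mathbb R^d$ with $\Phi G\Phi^{-1}\subset\mathcal T_d$. Moreover, each element of $\mathcal T_d$ agrees on any given compact set with an element of $\Phi G\Phi^{-1}$.

*Remark.* The difficulty is that a local change in a density may move every point, as it typically does for OT. We first use alternating Lie brackets to produce flows in $G$ that have compact support. If these flows could move points in two independent directions, they could exchange two small subpopulations without changing the distribution, which (G3) forbids. They therefore follow a single family of curves. These curves form the last coordinate, and we induct on the space of curves.

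### 4.3 Order-Free Identification Is Impossible

Call a diffeomorphism $s$ of $\mathcal X$ a *symmetry* of the class if $s\,\mathcal C s^{-1}=\mathcal C$. When $\mathcal U=\mathcal X$, this holds whenever $s\mathcal Fs^{-1}=\mathcal F$.

**Corollary 4.7 (Symmetry Breaking).** Let $\mathcal F$ be universal, unpinned and identifiable.

1. The map $\Phi$ is unique up to a diffeomorphism with lower triangular Jacobian.
2. Every symmetry of finite order satisfies $s^2=\mathrm{id}$. In particular, a class on $\mathbb R^d$ cannot be invariant under all coordinate permutations if $d\ge3$, or under all rotations if $d\ge2$.
3. If $\mathcal X=\mathbb R^d$ and $\mathcal F$ is closed under shifts $f\mapsto f+b$, then $\Phi$ can be taken to be an orthogonal matrix.

*Remark.* For square images, part 2 already excludes invariance under quarter turns of the pixel grid. For $d=2$ the coordinate swap can be a symmetry, as the choice $\Phi(x)=(x_1+x_2,\,x_1-x_2)$ shows.

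## 5 Counterfactual Transport Rules

Counterfactuals are often specified without noise variables, by a *transport rule*. Such a rule assigns to each pair of laws with locally bounded densities a measurable map $T_{\nu\to\nu'}$ that pushes $\nu$ to $\nu'$. Two requirements are natural.

- **Coherence.** Almost everywhere, $T_{\nu\to\nu}=\mathrm{id}$ and $T_{\nu'\to\nu''}\circ T_{\nu\to\nu'}=T_{\nu\to\nu''}$.
- **Population invariance.** If $T=T_{\nu\to\nu'}$ and $\sigma\ll\nu$, then $T_{\sigma\to T_\sharp\sigma}=T$ $\sigma$-a.e., whenever the left side is defined.

The second says that reweighting the individuals in a population does not change any individual's counterfactual.

**Corollary 5.1 (Axiomatic Characterisation of KR Transport).** Let a transport rule be coherent and population invariant. Suppose that, for some $\rho$, the maps $T_{\rho\to\nu}$ with $\nu\in\mathcal P_\rho$ are diffeomorphisms, are jointly smooth along smooth families, and satisfy (G2). Then, in one fixed coordinate system, $T_{\nu\to\nu'}$ is the KR map for all $\nu,\nu'\in\mathcal P_\rho$.

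*Remark.* A flow model that maps a fixed reference to each conditional law is automatically coherent. If it meets these regularity conditions and is not KR transport in any coordinates, some individual's counterfactual must change when the population is reweighted. The conclusion resembles the theorem of Arrow (1951): unrestricted domain, transitivity and an independence axiom force a strict order of priority.

## 6 Conclusion

Among smooth, universal and unpinned classes, triangular monotonicity is the only assumption that identifies multivariate counterfactuals without knowledge of the prior. An analyst who rejects ordered features must supply something else. The options include a known prior, restrictions on the observed laws, a constraint that treats particular parent values differently, or auxiliary variables such as instruments and informative covariates. The classification remains open for mechanisms of finite smoothness and for pinned classes on $\mathbb R^d$.

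## References

- Arrow, K. J. (1951). *Social Choice and Individual Values*. Wiley.
- Backhoff, J., Beiglböck, M., Lin, Y., and Zalashko, A. (2017). Causal transport in discrete time and applications. *SIAM J. Optim.* 27.
- Baptista, R., Bloem-Reddy, B., and Hosseini, B. (2026). Transport for conditional sampling: foundations and applications. arXiv:2611.01436.
- Bogachev, V. I., Kolesnikov, A. V., and Medvedev, K. V. (2005). Triangular transformations of measures. *Sb. Math.* 196.
- Braun, M., Daoud, A., and Peña, J. M. (2026). Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.
- Chen, Y., and Du, D. (2025). Exogenous isomorphism for counterfactual identifiability. *ICML*.
- Dance, H., and Bloem-Reddy, B. (2024). Counterfactual cocycles: a framework for robust and coherent counterfactual transports. arXiv:2405.13844.
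- De Lara, L., and Ganassali, L. (2025). What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027.
- De Sousa Ribeiro, F., Santhirasekaram, A., and Glocker, B. (2025). Counterfactual identifiability via dynamic optimal transport. *NeurIPS*. arXiv:2510.08294.
- Guillemin, V., and Sternberg, S. (1964). An algebraic model of transitive differential geometry. *Bull. Amer. Math. Soc.* 70.
- Javaloy, A., Sánchez-Martín, P., and Valera, I. (2023). Causal normalizing flows: from theory to practice. *NeurIPS*.
- Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* 4.
- Kriegl, A., and Michor, P. W. (1997). *The Convenient Setting of Global Analysis*. AMS.
- Lu, C., et al. (2020). Sample-efficient reinforcement learning via counterfactual-based data augmentation. arXiv:2012.09092.
- Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120.
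- Nachbin, L. (1949). Sur les algèbres denses de fonctions différentiables sur une variété. *C. R. Acad. Sci. Paris* 228.
- Nasr-Esfahany, A., Alizadeh, M., and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- Nasr-Esfahany, A., and Kiciman, E. (2023). Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.
- Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.
- Razmyslov, Yu. P. (1986). Simple Lie algebras satisfying the standard Lie identity of degree 5. *Math. USSR-Izv.* 26.
- Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.
- Sussmann, H. J. (1973). Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180.
- Tan, P., Chen, J., and Du, D. (2026). Counterfactual identifiability beyond global monotonicity: non-monotone triangular structural causal models. arXiv:2605.04413.
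- Xi, Q., and Bloem-Reddy, B. (2023). Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*.

# Appendices

## A Motivating Example: Dependence on the Prior

The following instance of a known phenomenon illustrates Definition 4.1. Let $\mathcal F$ be the diffeomorphisms that are gradients of convex functions, and let $A,B$ be symmetric positive definite matrices that do not commute.

The model with $U\sim\mathcal N(0,I)$, $f_0=A$ and $f_1=B$ has conditional laws $\mathcal N(0,A^2)$ and $\mathcal N(0,B^2)$. Its counterfactual map $BA^{-1}$ is not symmetric. The model with $U\sim\mathcal N(0,A^2)$, $f_0=I$ and $f_1=A^{-1}(AB^2A)^{1/2}A^{-1}$ has the same conditional laws and a symmetric counterfactual map. Both models lie in $\mathcal F$. Uniqueness for each fixed prior therefore does not give identifiability.

## B Proofs: Counterfactual Identifiability

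Beyond standard differential geometry, the proofs of the two theorems use two published results.

- **Orbit theorem** (Sussmann, 1973). The orbits of the group generated by the flows of a family of smooth complete vector fields are immersed submanifolds. Each field of the family is tangent to them.
- **Density theorem** (Nachbin, 1949). Suppose a unital subalgebra of $C^\infty(\mathcal X)$ separates points, and no nonzero tangent vector annihilates all its members. Then it is dense for uniform convergence of all derivatives on compact sets.

In B.1–B.5, the group $G$ satisfies (G1)–(G3).

### B.1 The Lie Algebra of Counterfactual Velocities

Let $\mathcal H$ be the space of smooth, compactly supported signed densities of total mass zero. Define
$$Rh=\partial_s\,g_{\rho+sh}\big|_{s=0}\quad(h\in\mathcal H),\qquad \mathfrak g=R\mathcal H .$$
The continuity equation gives $\operatorname{div}(\rho\,Rh)=-h$. In particular, an element $Y\in\mathfrak g$ is determined by $\operatorname{div}(\rho Y)$.

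**Lemma B.1.**

1. The map $R$ is linear. If $h_n\to h$ smoothly with supports in a fixed compact set, then $Rh_n\to Rh$ smoothly on compact sets.
2. The space $\mathfrak g$ is a $G$-invariant Lie algebra that spans every tangent space.
3. If $Y_t\in\mathfrak g$ is a smooth time-dependent field supported in a fixed compact set, its flow lies in $G$.
4. Each point $q$ has a smooth family $\tau_y\in G$, indexed by $y$ near $q$, with $\tau_q=\mathrm{id}$ and $\tau_y(q)=y$.

*Proof.* (1) Linearity is the chain rule for $g_{\rho+s_1h_1+s_2h_2}$. If $h_t$ is a smooth curve in $\mathcal H$ with fixed compact support, then (G1) applied to $\rho+sh_t$ shows that $Rh_t$ is jointly smooth.

For continuity we use a curve argument as in Kriegl and Michor (1997). Let $h_n\to0$, and take bump functions $\chi_k$ with disjoint supports in $(0,\infty)$ and $\chi_k(1/k)=1$. Every subsequence has a further subsequence $h_{n_k}$ that decays fast enough for $\sum_k\chi_k(t)h_{n_k}$ to be smooth. Hence $Rh_{n_k}\to0$, and so $Rh_n\to0$.

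(2) Call a jointly smooth family $g_t\in G$ *regular* if $(g_t)_\sharp\rho$ is a smooth family. Products and inverses of regular families are regular. If $g_0=\mathrm{id}$, write $(g_t)_\sharp\rho=\rho+th_t$. Then $g_t$ is the restriction of $g_{\rho+sh_t}$ to $s=t$, so its initial velocity is $Rh_0$.

Thus $\mathfrak g$ is exactly the set of initial velocities of regular paths through the identity. It is therefore $G$-invariant, it spans by (G2), and it contains $\dot g_t\circ g_t^{-1}$ for every regular path. If $g_s$ has initial velocity $Y$ and $Z\in\mathfrak g$, then $(g_s)_*Z=Rh_s$ for a smooth curve $h_s$ with fixed compact support. Differentiating and using (1) gives $[Y,Z]\in\mathfrak g$.

(3) Let $\phi_t$ be the flow, $\nu_t=(\phi_t)_\sharp\rho$, and $g_t=g_{\nu_t}$. The velocity $Z_t\in\mathfrak g$ of $g_t$ satisfies $\operatorname{div}(\nu_t(Y_t-Z_t))=0$. Pulling back by $g_t$ gives an element of $\mathfrak g$ with zero $\rho$-divergence. So $Y_t=Z_t$ and $\phi_t=g_t$.

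(4) Choose $h_1,\dots,h_d$ such that the vectors $Rh_i(q)$ form a basis. Reparametrise $g_{\rho+\sum\theta_ih_i}$ by the image of $q$. ∎

By (4), the orbits of $G$ are open, so $G$ is transitive on $\mathcal X$. Also, every $G$-invariant field of tangent subspaces is a smooth subbundle.

### B.2 Velocities with Compact Support

Fix coordinates centred at a point $q$. The *order* of a vector field is the lowest degree occurring in its Taylor series, and its *leading term* is the part of that degree. A bracket of fields of orders $i$ and $j$ has order at least $i+j-1$.

As in Guillemin and Sternberg (1964), let $\mathfrak l_j$ be the space of degree-$j$ parts of elements of $\mathfrak g$ of order at least $j$. Then $\mathfrak l_0=\mathbb R^d$ and $[\mathfrak l_i,\mathfrak l_j]\subset\mathfrak l_{i+j-1}$. In particular, partial derivatives map $\mathfrak l_j$ into $\mathfrak l_{j-1}$. We regard $\mathfrak l_1$ as a space of matrices.

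For a subspace $A\subset\mathfrak g$, let $n_j(A,q)$ be the dimension of its space of Taylor polynomials of degree at most $j$ at $q$. For a compact set $K$, put $\mathfrak g_K=\{Rh:\operatorname{supp}h\subset K\}$.

The degree-$j$ Taylor polynomial of $Y$ determines the degree-$(j-1)$ Taylor polynomial of $\operatorname{div}(\rho Y)$. If $B$ is a closed ball around $q$, the latter takes every value as $Y$ ranges over $\mathfrak g_B$. If $q\notin K$, it vanishes on $\mathfrak g_K$. Therefore
$$n_j(\mathfrak g_{K\cup B},q)\ \ge\ n_j(\mathfrak g_K,q)+\binom{j+d-1}{d}\qquad(q\notin K).\tag{2}$$

**Lemma B.2.** At every point:

1. If $p$ is a nonzero homogeneous polynomial of degree $m$, then $p(\partial)\,\mathfrak l_m\ne0$.
2. There is a vector $c\neq0$ such that every matrix $c\,\xi^\top$, $\xi\in\mathbb R^d$, is a sum of products of two elements of $\mathfrak l_1$.

*Proof.* (1) Suppose $p(\partial)$ annihilates $\mathfrak l_m$. By taking derivatives, it annihilates every $\mathfrak l_j$. The operator $p(\partial)$ maps the polynomials of degree at most $j$ onto those of degree at most $j-m$, so its kernel there has dimension $O(j^{d-1})$. Thus $n_j(\mathfrak g,q)=\sum_{i\le j}\dim\mathfrak l_i=O(j^{d-1})$. This contradicts (2) with $K=\emptyset$.

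(2) We first show that each $\xi\ne0$ admits $v\ne0$ with $v\xi^\top\in\mathfrak l_1$. Otherwise there is a linear map $L$ from matrices to $\mathbb R^d$ that vanishes on $\mathfrak l_1$ and has $L(v\xi^\top)=v$ for all $v$. Define a matrix of linear forms by $M(\eta)v=L(v\eta^\top)$. Then $M(\xi)=I$, and $M(\partial)Y=L(DY)=0$ for $Y\in\mathfrak l_1$. The adjugate of $M$ has entries of degree $d-1$, so $(\det M)(\partial)$ annihilates $\mathfrak l_d$. This contradicts part 1.

Now choose nonzero $v_k$ with $v_ke_k^\top\in\mathfrak l_1$. Choose $\eta$ with $\eta^\top v_k\ne0$ for all $k$, and $c\ne0$ with $c\eta^\top\in\mathfrak l_1$. Then $(c\eta^\top)(v_ke_k^\top)$ is a nonzero multiple of $ce_k^\top$. ∎

For an integer $N\geq1$, define the *weight*
$$w_q(A)=\sum_{j\ge0}\big(N-n_j(A,q)\big)_+ .$$
It is the least possible sum of the orders at $q$ of $N$ elements of $A$ with linearly independent leading terms, and it is infinite if no such elements exist. Indeed, at most $n_j(A,q)$ of those elements can have order at most $j$, and choosing the lowest orders first is optimal for every $j$ at once.

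The next lemma converts a gap in weight into exact vanishing. Alternating brackets are a classical tool for identities of vector fields (see Razmyslov, 1986).

**Lemma B.3 (Alternating Bracket).** If $w_q(A)<\infty$, there is $P\in\mathfrak g$ such that $P(q)\ne0$ and
$$P(x)\ne0\quad\Longrightarrow\quad w_x(A)\le w_q(A)+3N .$$

*Proof.* Take $Y_1,\dots,Y_N\in A$ attaining the weight, with orders $j_i$ and leading terms $\hat Y_i$. Choose linear functionals $\lambda_i$ on $\mathfrak l_{j_i}$ with $\lambda_i(\hat Y_k)=\delta_{ik}$ whenever $j_k=j_i$.

Each $\lambda_i$ is a combination of components of derivatives of order $j_i$. By Lemma B.2(2), the map $\hat Y\mapsto\lambda_i(\hat Y)c$ is therefore a linear combination of operators of the following form: take $j_i$ brackets with elements of $\mathfrak l_0$, then two brackets with elements of $\mathfrak l_1$. Replace these elements by fields in $\mathfrak g$ having them as leading terms. This defines an operator $D_i:\mathfrak g\to\mathfrak g$.

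By Lemma B.2(1), there is $Z\in\mathfrak g$ of order $N$ whose leading term satisfies $\partial_c^N\hat Z\neq0$. Set
$$P=\sum_{\pi\in S_N}\operatorname{sgn}(\pi)\,\big[D_1Y_{\pi(1)},\big[D_2Y_{\pi(2)},\dots[D_NY_{\pi(N)},Z]\dots\big]\big].$$

*Value at $q$.* In every term, the orders of the arguments add up to the number of brackets. So only leading terms contribute at $q$. On leading terms, $D_i$ annihilates all degrees below $j_i$. A permutation can thus contribute only if $j_{\pi(i)}\ge j_i$ for all $i$, which forces equality for all $i$. The choice of $\lambda_i$ then leaves only the identity permutation. Hence $P(q)=\partial_c^N\hat Z\ne0$.

*Value at $x$.* The expression is multilinear and alternating in $Y_1,\dots,Y_N$. Changing the basis of their span therefore multiplies $P$ by a nonzero constant. Choose a basis in which the elements of finite order at $x$ have independent leading terms at $x$. Each term of $P$ contains $\sum_i(j_i+2)+N=w_q(A)+3N$ brackets. If $P(x)\neq0$, the orders at $x$ of the basis elements add up to at most this number. ∎

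**Lemma B.4 (Local Separation).** There is a nonempty open set $W$ with the following property. For distinct $x,x'\in W$, some compactly supported element of $\mathfrak g$ is nonzero at $x$ and vanishes near $x'$.

*Proof.* Take $J=4d(d+1)$ and $N=d\binom{J+d}{d}$. Then $n_j(A,q)\le N$ for every $A$, every $q$ and every $j\le J$. Suppose $q\notin K$ and $w_q(\mathfrak g_K)<\infty$. For any closed ball $B$ around $q$, inequality (2) gives
$$w_q(\mathfrak g_K)-w_q(\mathfrak g_{K\cup B})\ \ge\ \sum_{j=0}^J\binom{j+d-1}{d}=\binom{J+d}{d+1}=4N.\tag{3}$$

Call a closed coordinate ball $B$ centred at $q$ *small* if the family $\tau_y$ of Lemma B.1(4) is defined for $y$ near $B$ and satisfies $\|D\tau_y(q)-I\|<1/4$ there.

Start with a small ball $K_1$ centred at any point $q_1$. By (2), $w_{q_1}(\mathfrak g_{K_1})$ is finite. Given $K_m$ and $q_m$, let $P$ be the field that Lemma B.3 provides for $\mathfrak g_{K_m}$ at $q_m$. If $P$ vanishes outside $K_m$, stop. Otherwise pick $q_{m+1}\notin K_m$ with $P(q_{m+1})\ne0$, and form $K_{m+1}$ by adding a small ball centred at $q_{m+1}$ and disjoint from $K_m$. Lemma B.3 and (3) give
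$$w_{q_{m+1}}(\mathfrak g_{K_{m+1}})\le w_{q_m}(\mathfrak g_{K_m})+3N-4N .$$
Weights are nonnegative, so the process stops. We obtain $P\in\mathfrak g$ that is supported in finitely many disjoint small balls and is nonzero at the centre $q$ of the last ball $B$.

Let $W$ be a sufficiently small open ball around $q$. Then $\|D\tau_y-I\|\le\frac12$ on $W$ for $y$ near $B$. Also, for $x\in W$ the map $y\mapsto\tau_y(x)$ is $C^1$-close to the identity near $B$, so its image covers $B$.

Given distinct $x,x'\in W$, put $e=x'-x$. Among the points $z\in B$ with $P(z)\ne0$, choose one at which $\langle z,e\rangle$ is within $|e|^2/4$ of its supremum. Choose $y$ with $\tau_y(x)=z$. Then
$$\langle\tau_y(x'),e\rangle\ge\langle z,e\rangle+|e|^2/2,$$
so $\tau_y(x')\notin B\cap\operatorname{supp}P$. For small $W$, this point also lies outside the other balls. The pull-back of $P$ by $\tau_y$ is the required field. ∎

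### B.3 An Invariant Line Field

**Lemma B.5 (Exchange Argument).** The group $G$ preserves a smooth line field $\ell$.

*Proof.* By Lemma B.2(2), every nonzero $\mathfrak l_1$-invariant subspace of $T_x\mathcal X$ contains $c$. So there is a smallest such subspace, $\ell_x$. It does not depend on coordinates, hence is $G$-invariant and forms a smooth subbundle. We show that its rank is one.

If $\mathfrak i$ is an ideal of $\mathfrak g$, its space of values $\mathfrak i(x)$ is $\mathfrak l_1$-invariant. It is therefore zero or contains $\ell_x$.

If two ideals are nonzero at $x$, so is their intersection. To see this, take $Y$ in one and $Y'$ in the other, with nonzero values $a$ and $b$ at $x$. Lemma B.2(1) gives $Z\in\mathfrak g$ of order two with $\partial_a\partial_b\hat Z\ne0$. Then $[Y,[Y',Z]]$ lies in both ideals and is nonzero at $x$.

Suppose $\ell$ has rank at least two. Pick $o\in W$ and independent local sections $V,V'$ of $\ell$. Short integral curves of $V$, $-V$ and $V'$ starting at $o$ give three arcs in $W$ that meet only at $o$. Call their endpoints $x_1,x_2,x_3$.

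Let $\mathfrak i_1$ be the ideal of compactly supported elements of $\mathfrak g$ that vanish near $x_2$ and near $x_3$. By Lemma B.4 and the two observations above, $\mathfrak i_1(x)\supset\ell_x$ on $W\setminus\{x_2,x_3\}$. Sections of $\ell$ are thus tangent there to the orbits of $\mathfrak i_1$, which are submanifolds by the orbit theorem. By uniqueness for ODEs, the first arc stays in one orbit.

Lemma B.1(3) now gives $a_1\in G$ with $a_1(o)=x_1$ that is the identity near $x_2$ and $x_3$. Construct $a_2$ and $a_3$ in the same way, and put
$$g=(a_2a_3^{-1})(a_1a_2^{-1})(a_3a_1^{-1}).$$
This map parks a neighbourhood of $x_1$ at $x_3$, moves a neighbourhood of $x_2$ to $x_1$, and then moves the parked neighbourhood to $x_2$. Explicitly, $g=a_2a_1^{-1}$ near $x_1$ and $g=a_1a_2^{-1}$ near $x_2$.

Let $\beta$ be a smooth probability density supported close to $o$. Then $g$ exchanges the disjointly supported densities $(a_1)_\sharp\beta$ and $(a_2)_\sharp\beta$. It preserves their average, contradicting (G3). ∎

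The maximal integral curves of $\ell$ are called *leaves*. A *flow box* is a product chart $(z,t)\in\mathbb R^{d-1}\times\mathbb R$ in which $\ell$ is spanned by $\partial_t$. Its segments $z=\text{const}$ are *plaques*. Elements of $\mathfrak g$ preserve $\ell$, so their $z$-components do not depend on $t$. In particular, linear independence of such fields modulo $\ell$ persists along a leaf.

**Lemma B.6.** Every smooth compactly supported section of $\ell$ belongs to $\mathfrak g$.

*Proof.* Let $\mathfrak v$ be the Lie algebra of those sections that do belong to $\mathfrak g$.

*Small supports.* The form of $\mathfrak g$ in a flow box gives
$$n_j(\mathfrak g,x)\le\binom{j+d}{d}+(d-1)\binom{j+d-1}{d-1}.$$
Let $B$ be a closed ball around $q$ inside a flow box. For $x\notin B$, inequality (2) then gives $n_j(\mathfrak g_B,x)\le d\binom{j+d-1}{d-1}$. So for large $N$, $w_x(\mathfrak g_B)$ is at least a constant times $N^{1+1/(d-1)}$, uniformly in $x\notin B$. If $d=1$, it is infinite. On the other hand, (2) gives $w_q(\mathfrak g_B)=O(N^{1+1/d})$.

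For large $N$, Lemma B.3 therefore yields $P\in\mathfrak g$ supported in $B$ with $P(q)\ne0$. Its $z$-components are independent of $t$ and vanish outside $B$. Hence $P\in\mathfrak v$.

*Multipliers.* Let $\mathcal A=\{\varphi\in C^\infty(\mathcal X):\varphi\mathfrak v\subset\mathfrak v\}$. This is a unital $G$-invariant algebra, and it is closed by Lemma B.1(1). For fields $Y_i=f_i\partial_t$ and any section $Z$ of $\ell$, we use a Wronskian identity of the kind exploited by Razmyslov (1986):
$$\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\,[Y_{\pi(1)},[Y_{\pi(2)},[Y_{\pi(3)},Z]]]=-2\det\big(\partial_t^{\,i-1}f_j\big)_{i,j=1}^3\,Z .$$
To verify it, note that each monomial on the left has three derivatives in total. Alternation forces them to fall on the $f_i$ with orders $0,1,2$. The constant follows from the case $(f_1,f_2,f_3)=(1,t,t^2)$ and $Z=\partial_t$.

Near $q$, choose a flow box in which some element of $\mathfrak v$ equals $\partial_t$. Take a nonzero $f\partial_t\in\mathfrak v$ supported in an arbitrarily small ball around $q$. Their bracket $f_t\partial_t$ also lies in $\mathfrak v$. The identity applied to $(1,f,f_t)$ shows that
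$$\varphi=f_tf_{ttt}-f_{tt}^2\in\mathcal A .$$
This function is not zero, because $\int\varphi\,dt=-2\int f_{tt}^2\,dt$. Composing with a suitable $\tau_y$, we obtain elements of $\mathcal A$ that are nonzero at $q$ and are supported arbitrarily close to $q$.

So $\mathcal A$ separates points. The common kernel of the differentials of its elements is $G$-invariant, hence a smooth subbundle. If it were nonzero, all elements of $\mathcal A$ would be constant along a nonconstant curve through $q$, which the functions just built exclude. The density theorem gives $\mathcal A=C^\infty(\mathcal X)$. Since $\mathfrak v$ spans $\ell$ everywhere, a partition of unity completes the proof. ∎

### B.4 The Space of Leaves

**Lemma B.7.** The leaves are the fibres of a smooth real line bundle $\pi:\mathcal X\to\bar{\mathcal X}$ over a connected manifold of dimension $d-1$.

*Proof.* Write $\Lambda_x$ for the leaf through $x$. We first note that
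$$y\in\overline{\Lambda_x}\quad\Longrightarrow\quad x\in\overline{\Lambda_y}.\tag{4}$$
Indeed, let $x_n\in\Lambda_x$ tend to $y$, and write $x_n=g_n(y)$ with $g_n\in G$ tending to the identity. Then the points $g_n^{-1}(x)\in\Lambda_y$ tend to $x$. By (4), an open union of leaves contains the closure of each of its leaves.

Fix a point $p$, its leaf $\Lambda$, and the family $\tau_y$ at $p$.

*Step 1: $\overline\Lambda$ is not compact.* Suppose it is. For a small open ball $O$ around $p$, let $S=\bigcup_{y\in O}\tau_y\Lambda$. The map $(y,x)\mapsto\tau_y(x)$ is a submersion from $O\times\Lambda$ onto $S$. This is because the velocity fields of the family preserve $\ell$ and span the tangent space at $y$. In particular, $S$ is open.

Orient $\Lambda$, and carry the orientation to $\tau_y\Lambda$. This is consistent. Otherwise some $\tau_{y'}^{-1}\tau_y$ would reverse $\Lambda$, and would have a fixed point on $\Lambda$ at which its derivative has a negative eigenvalue. That is impossible for small $O$, since this map is $C^1$-close to the identity on the compact set $\overline\Lambda$. Local sections of the submersion show that the orientation of $\ell$ on $S$ is continuous.

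After shrinking $O$, choose $Y_1,\dots,Y_{d-1}\in\mathfrak g$ that are independent modulo $\ell$ on $O$, and hence on $S$. For a closed ball $O'\subset O$ around $p$, the set $K=\bigcup_{y\in O'}\tau_y\overline\Lambda$ is a compact union of leaves. It has nonempty interior and lies in $S$.

Take a compactly supported section $V$ of $\ell$ with no zeros near $K$. Each $[V,Y_i]$ is a multiple of $V$. Hence $V$ preserves the volume form that equals one on the frame $(V,Y_1,\dots,Y_{d-1})$. Its flow preserves the normalised restriction of this volume to $K$, and lies in $G$ by Lemmas B.6 and B.1(3). This contradicts (G3). In particular, every leaf is a line.

*Step 2: some flow box around $p$ meets each leaf in at most one plaque.* Suppose not, and fix one box. There are points $x_n,x_n'\to p$ that lie on a common leaf but on different plaques. The points $p_n=\tau_{x_n}^{-1}(x_n')$ lie on $\Lambda$ and tend to $p$. No subsequence converges within $\Lambda$, since $x_n$ and $x_n'$ would then be joined by a short arc. After passing to a subsequence, $p_n$ tends to one end of $\Lambda$. The limit set of that end is a closed union of leaves, so it contains $\Lambda$.

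The same holds for the other end. Each $\tau_{p_n}$ preserves $\Lambda$. If one of them reverses it, that map exchanges the two limit sets. If none does, the points $\tau_{p_n}^{-1}(p)$ tend to $p$ in $\mathcal X$ and, by the same short-arc argument, to the other end in $\Lambda$.

By transitivity, every leaf lies in the limit sets of both its ends. By (4), both half-leaves starting at any point of $\overline\Lambda$ therefore accumulate at $p$.

Fix a complete Riemannian metric and a compact neighbourhood $C$ of $p$. From each point of $\overline\Lambda\cap C$, both half-leaves reach the interior of $C$ after some length at least $1$. By continuity and compactness, these lengths can be bounded by one constant $L$. Iterating, all of $\Lambda$ lies within distance $L$ of $C$. Then $\overline\Lambda$ is compact, contradicting Step 1.

*Step 3: the quotient.* The boxes of Step 2 give smooth charts on the space of leaves $\bar{\mathcal X}$. To see that it is Hausdorff, let $x_n\to x$ and $y_n\to y$ with $x_n$ and $y_n$ on a common leaf. Write $x_n=g_n(x)$ with $g_n\to\mathrm{id}$. The points $g_n^{-1}(y_n)\in\Lambda_x$ tend to $y$, and by Step 2 they eventually lie on one plaque. So $y\in\Lambda_x$.

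Signed arclength from local transversals trivialises $\pi$, with transition maps $t\mapsto\pm t+b(z)$. A partition of unity gives a global section. Taking it as the zero section makes $\pi$ a line bundle with a Euclidean norm on the fibres. ∎

Lemmas B.6 and B.1(3) now have the following consequence.

> **(V)** A diffeomorphism $k$ that maps each fibre increasingly onto itself agrees, on any given compact set, with an element of $G$.

Indeed, it suffices to cut off the velocity of the fibrewise isotopy $(1-s)\,\mathrm{id}+sk$ outside a large compact set.

### B.5 Proof of Theorem 4.6

We induct on $d$, the case of a point being trivial. Each $g\in G$ induces a diffeomorphism $\bar g$ of $\bar{\mathcal X}$. Let $\bar G$ be the resulting group. We verify the hypotheses for $\bar G$.

*The marginal density.* Define $\bar\rho$ pointwise by integrating $\rho$ over fibres. It takes values in $(0,\infty]$ and is finite almost everywhere. If $g_\sharp\rho=\rho+h$, then pointwise
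$$\bar g_\sharp\bar\rho=\bar\rho+\pi_\sharp h,\tag{5}$$
and $\pi_\sharp h$ is smooth with compact support. By transitivity, $\bar\rho$ is finite everywhere. Apply (5) to the family $\tau_y$ at $p$, with $(\tau_y)_\sharp\rho=\rho+h_y$. This gives
$$\bar\rho(\pi y)=\frac{\bar\rho(\pi p)}{|\det D\bar\tau_y(\pi p)|}-(\pi_\sharp h_y)(\pi y),$$
so $\bar\rho$ is smooth. By (5), $\bar G$ preserves $\mathcal P_{\bar\rho}$.

*Existence and smoothness in (G1).* Let $\bar\rho+\bar h_\theta$ be a smooth family. For $\theta$ in a compact set, all $\bar h_\theta$ are supported in a compact set $C$. By Dini's theorem, there is a smooth compactly supported $\chi:\mathcal X\to[0,1]$ such that $m=\pi_\sharp(\chi\rho)$ satisfies $m>0$ and $m+\bar h_\theta>0$ on $C$. Then
$$\nu_\theta=\rho\,\big(1+\chi\cdot(\bar h_\theta/m)\circ\pi\big)$$
is a smooth family in $\mathcal P_\rho$ with marginals $\bar\rho+\bar h_\theta$. The maps $\bar g_{\nu_\theta}$ are as required.

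*Uniqueness in (G1).* Suppose $\bar g$ preserves $\bar\rho$. Then $h=g_\sharp\rho-\rho$ has zero integral on every fibre. Integrating along fibres gives a compactly supported section $V$ of $\ell$ with $\operatorname{div}(\rho V)=-h$. As in Moser (1965), the flow of $\rho V/(\rho+sh)$ for $s\in[0,1]$ pushes $\rho$ to $\rho+h$. This flow lies in $G$, so its endpoint is $g$. Hence $\bar g=\mathrm{id}$.

*(G2).* The velocities of $G$ project to velocities of $\bar G$, and the projections span.

*(G3).* Suppose $\bar g$ preserves a bounded, compactly supported probability density $\bar\sigma$. Let $\hat g$ be the fibrewise linear isometry covering $\bar g$ for which $\hat g\circ g^{-1}$ is increasing on fibres. Let $\sigma$ have marginal $\bar\sigma$ and be uniform on $[-1,1]$ in each fibre. Then $\hat g$ preserves $\sigma$. By (V), it agrees on $\operatorname{supp}\sigma$ with an element of $G$. So $\hat g=\mathrm{id}$ $\sigma$-a.e., and $\bar g=\mathrm{id}$ $\bar\sigma$-a.e.

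By induction we may identify $\bar{\mathcal X}$ with $\mathbb R^{d-1}$ so that the conclusions hold for $\bar G$. A line bundle over $\mathbb R^{d-1}$ is trivial. We obtain coordinates $\Phi:\mathcal X\to\mathbb R^{d-1}\times\mathbb R$ in which
$$g(z,t)=(\bar g(z),\gamma_z(t)).$$
The path $g_{(1-s)\rho+s\nu}$ joins $g_\nu$ to the identity, so $\gamma_z$ is increasing. Hence $G\subset\mathcal T_d$.

Finally, let $T\in\mathcal T_d$ and let $K$ be compact. Choose $g\in G$ such that $\bar g$ agrees with $(T_1,\dots,T_{d-1})$ on $\pi K$. Put $k(z,t)=(z,\gamma_z^{-1}(T_d(z,t)))$. Then $g\circ k=T$ on $K$, and (V) applies to $k$. ∎

### B.6 Matching on a Ball

The next lemma lets us pass from $G$ to all the counterfactual maps of the class.

**Lemma B.8.** Let $g$ be a diffeomorphism of $\mathbb R^d$, and let $\sigma$ be uniform on a sufficiently small ball centred at a given point $p$. Then $g_\sharp\sigma=T_\sharp\sigma$ for some $T\in\mathcal T_d$.

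*Proof. Step 1: matching the supports.* By translation, assume $p=g(p)=0$. The function $|g^{-1}|^2$ has a nondegenerate minimum at $0$. Apply the one-variable Morse lemma with parameters to $x_d$, then to $x_{d-1}$, and so on. This gives an increasing triangular germ $S$ with $|g^{-1}|^2=|S|^2$. Cutting off the nonlinear part of each $S_i$ in the variables $x_1,\dots,x_i$ extends the germ to an element of $\mathcal T_d$.

Now $S\circ g$ maps small balls centred at $0$ onto themselves. After rescaling, it remains to connect any two smooth positive probability densities on the closed unit ball by an element of $\mathcal T_d$.

*Step 2: a decomposition.* On the closed unit ball in $\mathbb R^k$, write $x=(z,t)$, $s=1-|z|^2$ and $Q=s-t^2$. For $m\ge0$, put $L\psi=Q^{-m}\partial_t(Q^{m+1}\psi)$. We claim that every smooth $h$ can be written as
$$h=\bar h(z)+L\psi,\tag{6}$$
with $\bar h$ and $\psi$ smooth up to the boundary, and smooth in any parameters.

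On each chord $|t|<r=\sqrt s$, equation (6) has a unique solution with $\psi$ bounded. Here $\bar h$ is the $Q^m$-weighted mean of $h$, and $Q^{m+1}\psi=\int_{-r}^tQ^m(h-\bar h)$. Since
$$L(t^n)=nst^{n-1}-(n+2m+2)t^{n+1},$$
the solution is smooth when $h$ is a polynomial in $t$ with smooth coefficients.

For a Taylor remainder $h=t^nH(z,t)$, substitute $t=ru$. We get $\bar h=r^na(z,r)$ with $a$ smooth, and $\psi=r^{n-1}b(z,r,u)$, where
$$b=(1-u^2)^{-m-1}\int_{-1}^u(1-v^2)^m\big(v^nH(z,rv)-a\big)\,dv .$$
Rescaling the interval of integration shows that $b$ is smooth at $u=-1$. It is also smooth at $u=1$, because the integral over $[-1,1]$ vanishes.

Each derivative in $(z,t)$ lowers the power of $r$ by at most two. So all derivatives of order at most $(n-1)/2$ are bounded on the open ball. Since $n$ is arbitrary, the claim follows.

*Step 3: a triangular velocity.* Let $\kappa>0$ and $h$ be smooth on the ball, with $\int Q^mh=0$. We construct a smooth field $Y$, whose $i$th component depends only on $x_1,\dots,x_i$, such that
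$$\operatorname{div}(Q^m\kappa Y)=Q^mh,\qquad YQ=\lambda Q\ \text{ for some smooth }\lambda .$$

We induct on $k$, the case $k=0$ being trivial. The integral of $Q^m$ over a chord is a constant times $s^{m+1/2}$. So the inductive hypothesis applies to $(\bar\kappa,\bar h,m+\frac12)$. It gives a field $Y'$ in the variable $z$ with $Y's=\lambda's$.

The lift $Y^0=Y'+\frac12\lambda' t\,\partial_t$ satisfies $Y^0Q=\lambda'Q$, so it is tangent to the sphere. The function $h-Q^{-m}\operatorname{div}(Q^m\kappa Y^0)$ is smooth. Integration by parts against functions of $z$ shows that its weighted mean on each chord is zero. By (6), it equals $L\psi$ for a smooth $\psi$. Take $Y=Y^0+(Q\psi/\kappa)\,\partial_t$.

*Step 4: the flow.* Given densities $\kappa_0$ and $\kappa_1$, apply Step 3 with $m=0$, $\kappa=(1-\theta)\kappa_0+\theta\kappa_1$ and $h=\kappa_0-\kappa_1$. Extend the $i$th component of the resulting field to a compactly supported smooth function on $\mathbb R^i$, smoothly in $\theta\in[0,1]$. The flow of this time-dependent field lies in $\mathcal T_d$, preserves the ball, and pushes $\kappa_0$ to $\kappa_1$. ∎

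### B.7 Proofs of the Identifiability Results

**Proof of Proposition 4.4.** Since $\mathcal T_d$ is a group, identifiability amounts to showing that any $T\in\mathcal T_d$ that preserves $\sigma$ is the identity $\sigma$-a.e. Suppose this is known for the first $k-1$ coordinates. The two sets
$$\{x: T_{<k}(x)=x_{<k},\ \pm(T_k(x)-x_k)>0\}$$
are $T$-invariant. On each, $\arctan T_k-\arctan x_k$ has a strict sign and zero integral. Both sets are therefore null.

For universality, let $\rho$ be the standard Gaussian. The conditional distribution functions of $\nu\in\mathcal P_\rho$ define an increasing triangular diffeomorphism $F_\nu:\mathbb R^d\to(0,1)^d$, which is smooth along smooth families. Take prior $\rho$ and $f_\theta=F_{\nu_\theta}^{-1}\circ F_\rho$.

To see that the class is unpinned at $p$, perturb $\rho$ by $\theta\,\partial_k\beta$, where $\beta\ge0$ is a bump function with $\beta(p)>0$. The marginal of the first $k-1$ coordinates does not change, so the first $k-1$ components of the velocity vanish. The $k$th conditional distribution function has a positive $\theta$-derivative at $p$, so the $k$th component is nonzero. These $d$ velocities span. ∎

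**Proof of Theorem 4.5.** Sufficiency follows from Proposition 4.4, because identifiability passes to subclasses and is unaffected by changes of coordinates.

For necessity, let $G=\{g\in\mathcal C:g_\sharp\rho\in\mathcal P_\rho\}$. Diffeomorphisms preserve compactness of supports. So $G$ is closed under inversion, and its elements preserve $\mathcal P_\rho$.

Take $g_1,g_2\in G$. The laws $\rho$, $(g_1)_\sharp\rho$ and $(g_2g_1)_\sharp\rho$ lie in one smooth family, namely a neighbourhood of their convex hull within their affine span. By universality, some $f_0,f_1,f_2\in\mathcal F$ generate them from a common prior. Condition (1) and continuity give $g_1=f_1f_0^{-1}$ and $g_2=f_2f_1^{-1}$. Hence $g_2g_1=f_2f_0^{-1}\in G$, and $G$ is a group.

Given a smooth family $\nu_\theta$, apply universality to $(1-a)\rho+a\nu_\theta$, with parameter $(a,\theta)$. Then $f_{1,\theta}\circ f_{0,\theta}^{-1}\in G$ is jointly smooth and pushes $\rho$ to $\nu_\theta$. It is unique by (1). This proves (G1). Condition (G2) holds because the class is unpinned, and (G3) is (1) with $g'=\mathrm{id}$.

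Use the map $\Phi$ of Theorem 4.6 to identify $\mathcal X$ with $\mathbb R^d$. Let $g\in\mathcal C$ and $p\in\mathbb R^d$, and take $\sigma$ and $T$ from Lemma B.8. Some $g'\in G$ agrees with $T$ on the ball, so $g'_\sharp\sigma=g_\sharp\sigma$. By (1), $g=g'$ near $p$. Thus $Dg(p)$ is lower triangular with positive diagonal at every $p$, which means that $g\in\mathcal T_d$. Finally, take $\Psi=\Phi\circ f_0$ for any $f_0\in\mathcal F$. ∎

**Proof of Corollary 4.7.** In the coordinates just constructed, $\mathcal C\subset\mathcal T_d$ contains maps that agree near any point with any affine element of $\mathcal T_d$. Hence the only nonzero $\mathcal C$-invariant subbundles are $E_k=\operatorname{span}(\partial_k,\dots,\partial_d)$, for $k=1,\dots,d$.

(1) Any other valid coordinate system produces the same subbundles, so the change of coordinates has a lower triangular Jacobian.

(2) A symmetry $s$ preserves each $E_k$. Its Jacobian is thus lower triangular, and each diagonal entry has constant sign. So $s^2\in\mathcal T_d$. An increasing map of the line that has finite order is the identity. Applying this to one coordinate after another gives $s^2=\mathrm{id}$.

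(3) All translations lie in $\mathcal C$, so each $E_k$ is constant in the original coordinates. Choose an orthogonal matrix $O$ that takes $E_k$ to $\operatorname{span}(e_k,\dots,e_d)$ for every $k$. Then $\Phi\circ O^{-1}$ has a lower triangular Jacobian and normalises $\mathcal T_d$. So $O$ can replace $\Phi$. ∎

**Proof of Corollary 5.1.** Let $G=\{T_{\rho\to\nu}:\nu\in\mathcal P_\rho\}$. For $g\in G$, population invariance gives $g=T_{\sigma\to g_\sharp\sigma}$ $\sigma$-a.e., for every locally bounded probability density $\sigma$. Coherence then gives $g\circ T_{\rho\to\nu}=T_{\rho\to g_\sharp\nu}$. So $G$ is closed under products. Taking $\nu=(g^{-1})_\sharp\rho$ shows that it is closed under inversion.

Conditions (G1) and (G2) hold by assumption. If $g$ preserves $\sigma$, then $g=T_{\sigma\to\sigma}=\mathrm{id}$ $\sigma$-a.e., which is (G3). Theorem 4.6 applies, and $T_{\nu\to\nu'}=g_{\nu'}\circ g_\nu^{-1}$ is increasing triangular in the coordinates $\Phi$. ∎

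### B.8 Assumptions: Scope & Necessity

**Unknown prior.** Definition 4.1 ranges over all locally bounded priors, and the proof uses priors without full support. The theorem does not cover identifiability within a restricted family of priors. In particular, it is consistent with the uniqueness of OT mechanisms for a fixed prior.

**Universality.** Small identifiable classes need not be triangular. The maps $x\mapsto e^{(1+i)t}x+b$ of $\mathbb C$, with $t\in\mathbb R$ and $b\in\mathbb C$, form a group. Each element other than the identity is a translation, a contraction or an expansion, so it preserves no probability density. The class is therefore identifiable. It preserves no line field, so it is not triangular in any coordinates.

**Unpinned outcomes.** This hypothesis cannot be removed for general outcome spaces. On the torus $\mathbb T^2$, let $\omega=(1,\sqrt2)$, and consider the group of maps
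$$g(x)=x+u(x)\,\omega,\qquad u\text{ smooth},\quad u(0)=0,\quad 1+\partial_\omega u>0 .$$
The inverse of $g$ pushes the uniform law to the density $1+\partial_\omega u$. Since $\omega$ is Diophantine, Fourier series solve $\partial_\omega u=\nu-1$ smoothly for every smooth family of densities. So the class is universal.

Suppose $g$ preserves a bounded density $\sigma$. The signed mass $\int_0^{u(x)}\sigma(x+t\omega)\,dt$ is constant along almost every line in direction $\omega$. By ergodicity it is constant almost everywhere. It is bounded in absolute value by $\|\sigma\|_\infty|u(x)|$, and $u(0)=0$, so the constant is zero. Hence $u=0$ $\sigma$-a.e., and the class is identifiable.

All its velocities are parallel to $\omega$, so it is pinned. The conclusion of Theorem 4.5 fails, since $\mathbb T^2$ is not diffeomorphic to $\mathbb R^2$.
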